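# The shapes of Meyer's cartoon-texture decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sets can be level sets of the cartoon part in Meyer's decomposition of a square integrable image on the plane. We show that a set of finite positive area occurs, for some image and some regularization parameter, if and only if it is bounded by finitely many disjoint rectifiable Jordan curves of finite *sparse curvature*. This quantity is computed from the lengths of arcs and chords. For every image, the level lines of the cartoon at a nonzero level are $C^1$ curves whose total curvature is at most the regularization parameter. Integrable curvature does not suffice for a curve to occur, but curvature in $L\log L$ does. For convex curves with integrable and piecewise monotone curvature, the exact condition is $L\log L/\log\log L$.

## 1 Introduction

A cartoon-texture decomposition writes an image $f$ as $u+v$, where $u$ should contain the objects and $v$ the oscillating patterns. Modifying the model of Rudin, Osher and Fatemi (ROF) [15], Meyer [12] defined the cartoon $u$ as a minimizer of

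$$M(u):=\lambda\|f-u\|_*+|u|_{BV}, \tag{1}$$

where $\|\cdot\|_*$ is the G-norm and $\lambda>0$. We consider this problem for $f\in L^2(\mathbb R^2)$.

Kindermann and Osher [10] turned (1) into a saddle point problem. Their dual variable $p$ is formally the curvature of the level lines of $u$. In contrast to the ROF-model, $p$ must itself have bounded variation, with a bound that does not involve $f$. This suggests that some shapes can never appear in a cartoon, whatever the image. Which shapes can? To our knowledge this question has not been studied.

The aim of this paper is to answer it. The traces of $BV$-functions on a curve are exactly the integrable functions [6], so one might expect the curves with integrable curvature. This condition turns out to be necessary, but it is not sufficient even for convex curves. The correct condition is the finiteness of a larger quantity $S$, in which the same piece of the curve may be counted on many scales. For boundaries with a controlled radius of flatness, $S$ also gives the order of magnitude of the smallest admissible $\lambda$.

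In Section 2 we define $S$ and collect its properties. Section 3 shows that the condition is necessary, and Section 4 shows that it is sufficient, which gives the main result, Theorem 4.4. In Section 5 we translate it into conditions on the curvature and treat rounded polygons.

## 2 Sparse curvature

We write $BV$ for the functions in $L^2(\mathbb R^2)$ with finite total variation $|u|_{BV}$, and $P(E)$ for the perimeter of a set. The letter $C$ denotes absolute constants.

Let $\Gamma$ be a finite union of disjoint rectifiable Jordan curves, with arclength parametrization $\gamma$ and unit tangent $\tau=\gamma'$. By an arc we mean a closed subarc with distinct endpoints. If an arc $I$ has length $\ell(I)$ and its endpoints have distance $d(I)$, we set

$$h(I):=\sqrt{\ell(I)^2-d(I)^2},\qquad \beta(I):=\frac{h(I)}{\ell(I)}.$$

With $\tau_I$ the mean of $\tau$ over $I$, we have

$$h(I)^2=\ell(I)\int_I|\tau-\tau_I|^2\,ds=\frac12\int_I\int_I|\tau(s)-\tau(t)|^2\,ds\,dt. \tag{2}$$

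Hence $h$ is continuous and monotone in $I$, and $\beta(I)$ is the root mean square oscillation of the tangent.

Let $R_I$ be the solid ellipse with foci at the endpoints of $I$ and major axis $\ell(I)$. Its minor axis is $h(I)$. It contains $I$, and each of its points lies within distance $h(I)$ of $I$.

**Definition 2.1.** *A finite family of arcs is sparse if the following holds for each member $I$: the other members which meet $I$ and are not longer than $I$ have length at most $h(I)$ each, and at most $\ell(I)$ in total. The sparse curvature of $\Gamma$ is*

$$S(\Gamma):=\sup\Big\{\sum_{I\in\mathcal F}\beta(I)\ \Big|\ \mathcal F\text{ sparse}\Big\}.$$

Multiscale sums of flatness numbers go back to Jones [9], and Bishop [4] used differences of arcs and chords to describe Weil-Petersson curves. The bound on the total length is the usual sparseness condition of harmonic analysis [11]. The bound by $h(I)$ is particular to our problem: the flatter an arc is, the more scales have to be skipped after it.

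Subfamilies of sparse families are sparse, and every sparse family satisfies

$$\sum_{I\in\mathcal F}\ell(I)\le 2\,\ell\Big(\bigcup_{I\in\mathcal F}I\Big). \tag{3}$$

To see this, select a longest member, remove it together with all members that meet it, and repeat. The selected arcs are disjoint.

We say that $\Gamma$ is of class $W^{2,1}$ if $\tau$ is absolutely continuous. Then $\Gamma$ is $C^1$ and has a signed curvature $\kappa\in L^1(\Gamma)$.

**Lemma 2.2.** *If $S(\Gamma)<\infty$, then $\Gamma$ is of class $W^{2,1}$ and $2\pi\le\int_\Gamma|\kappa|\,ds\le12\,S(\Gamma)$.*

*Proof.* We may assume that $\Gamma$ is one curve. For an open set $U\subsetneq\Gamma$ let $V(U)\le S(\Gamma)$ be the supremum of $\sum\beta(I)$ over finite disjoint families of arcs in $U$. By (2),

$$|\gamma(s+r)-2\gamma(s)+\gamma(s-r)|\le 2r\,\beta([s-r,s+r]).$$

Divide by $r^2$ and integrate over a compact subset of $U$, grouping the values of $s$ modulo $3r$. For small $r$ the result is at most $6V(U)$. Hence $\gamma''$ is a measure with $|\gamma''|(U)\le6V(U)$. Two such sets cover $\Gamma$, so the total mass is at most $12S(\Gamma)$.

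Suppose that the singular part of $\gamma''$ has mass $a>0$. Then there are open sets of arbitrarily small length with $V(U)\ge a/6$. We can thus choose disjoint families $\mathcal F_1,\mathcal F_2,\dots$ of arcs with $h>0$, each with $\sum\beta\ge a/7$, such that the total length of $\mathcal F_{k+1}$ is at most $\frac12\min_{\mathcal F_k}h$. The union of the first $n$ families is sparse, so $S(\Gamma)\ge na/7$ for all $n$, a contradiction. The lower bound $2\pi$ is Fenchel's inequality. $\square$

A Jordan curve is *$L$-chord-arc* if any two of its points are joined by an arc with $\ell\le Ld$.

**Lemma 2.3.** *Let $\mathcal F$ be a sparse family of arcs with $h>0$ on an $L$-chord-arc curve. Then*

$$\sum_{I\in\mathcal F}\frac1{h(I)}\int_{R_I}|p|\,dx\le CL\,|p|_{BV}\qquad\forall p\in BV.$$

*Proof.* Let $\mu$ be the measure with density $\sum h(I)^{-1}\chi_{R_I}$. By the theorem of Meyers and Ziemer [13], a bound $\mu(B(x,r))\le Ar$ for all discs implies $\int|p|\,d\mu\le CA|p|_{BV}$. We prove this bound with $A=CL$.

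Fix $x$, and let $\mathcal F_\rho$ consist of the members with $h\le\rho$ which meet $\bar B(x,2\rho)$. The part of the curve in this disc is covered by at most $10L$ arcs $K$ of length at most $\rho$. By (3), the members with $\ell\le\rho$ that meet a given $K$ have total length at most $6\rho$. The members with $h\le\rho<\ell$ are pairwise disjoint by sparseness. Those that meet $K$ contain an endpoint of $K$, so there are at most two of them. Therefore

$$\sum_{I\in\mathcal F_\rho}\min(\ell(I),\rho)\le80L\rho. \tag{4}$$

Now consider the members for which $R_I$ meets $B(x,r)$. If $h(I)\le r$, then $I\in\mathcal F_r$, and $I$ contributes at most $\min(\ell(I),2r)$ to $\mu(B(x,r))$. By (4) these contributions add up to at most $CLr$. If $2^{k-1}r<h(I)\le2^kr$ with $k\ge1$, then $I\in\mathcal F_{2^kr}$. By (4) there are at most $160L$ such members, and each contributes at most $2^{1-k}\pi r$. Summing over $k$ gives the bound. $\square$

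## 3 Cartoon shapes

As in [10] we use the G-norm in the form $\|v\|_*=\sup\{\int vu\,dx\mid u\in BV,\ |u|_{BV}\le1\}$. A *cartoon* of $f\in L^2(\mathbb R^2)$ is any minimizer of (1). Its *level sets* are $\{u\ge t\}$ and $\{u\le-t\}$ for $t>0$. Sets that differ by a null set are identified.

A function $p\in L^2$ is a subgradient of $|\cdot|_{BV}$ at $u$ if and only if $\|p\|_*\le1$ and $\int pu\,dx=|u|_{BV}$. In this case (see [5, Prop. 3])

$$\int_{\{u\ge t\}}p\,dx=P(\{u\ge t\}),\qquad-\int_{\{u\le-t\}}p\,dx=P(\{u\le-t\})\qquad\forall t>0. \tag{5}$$

**Definition 3.1.** *Let $0<|E|<\infty$. The threshold $\Lambda(E)$ is the minimum of $|p|_{BV}$ over all $p\in BV$ with*

$$\|p\|_*\le1,\qquad\int_Ep\,dx=P(E). \tag{6}$$

*If there is no such $p$, we set $\Lambda(E)=\infty$. If $\Lambda(E)<\infty$, we call $E$ a cartoon shape.*

The minimum is attained by weak compactness in $L^2$. The name is justified by the next lemma, which is a direct consequence of the optimality conditions in [10, Thm. 3.4].

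**Lemma 3.2.** *For $0<|E|<\infty$ and a given $\lambda>0$ the following are equivalent:*

*(a) $E$ is a level set of a cartoon of some $f\in L^2(\mathbb R^2)$;*

*(b) $\chi_E$ is a cartoon of $f=\chi_E$;*

*(c) $\lambda\ge\Lambda(E)$.*

*Proof.* The G-norm is continuous on $L^2$, and it is the support function of the closed convex set $\{|p|_{BV}\le1\}$. By the sum rule, $|\cdot|_{BV}$ has at every cartoon a subgradient $p$ with $|p|_{BV}\le\lambda$. So (a) implies (c) by (5). If $p$ satisfies (6) and $|p|_{BV}\le\lambda$, then for $f=\chi_E$ and all $u$

$$M(u)\ge\int p(\chi_E-u)\,dx+\int pu\,dx=P(E)=M(\chi_E).$$

Thus (c) implies (b). Clearly (b) implies (a). $\square$

Let us recall what is known about (6). Meyer [12] showed that it has a solution in $L^2$ for the disc but not for the square. Haddad and Meyer [8] proved that all cartoons vanish for $\lambda<4\pi$, and observed that a subgradient in $BV$ makes the texture vanish for large $\lambda$; see also [10].

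Condition (6) implies that $E$ minimizes $P(F)-\int_Fp\,dx$, that is, $p$ is a variational curvature of $E$. For $p\in L^q$ with $q>2$ the boundary is then $C^{1,\alpha}$, and the optimal range of $\alpha$ was found by Schmidt and Schütt [17]. However, $BV$ embeds only into the critical space $L^2$. There the boundary is bi-Lipschitz [3] but need not be $C^1$ [7]. Schätzle [16] studied limits of curves whose curvature is the trace of a function in $W^{1,q}$ with $q\ge4/3$, which also excludes our case.

We say that $E$ is *bounded by* a system of disjoint Jordan curves if $E$ is bounded and open, has these curves as its boundary, and lies on exactly one side of each.

**Theorem 3.3.** *A cartoon shape $E$ is bounded by finitely many disjoint Jordan curves of class $W^{2,1}$. If one of these curves $\Gamma$ is $L$-chord-arc, then $S(\Gamma)\le CL\,\Lambda(E)$. In particular $S(\partial E)<\infty$.*

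*Proof.* Let $p$ satisfy (6) with $|p|_{BV}=\Lambda(E)$. By [1, Cor. 1], there are at most countably many rectifiable Jordan curves $\Gamma_j$, with interiors $A_j$ and signs $\epsilon_j$, such that

$$\chi_E=\sum_j\epsilon_j\chi_{A_j},\qquad P(E)=\sum_jP(A_j)=\sum_j\ell(\Gamma_j).$$

Then (6) forces $\epsilon_j\int_{A_j}p\,dx=P(A_j)$ for each $j$. The isoperimetric inequality gives $\int_{A_j}p^2\,dx\ge4\pi$. Thus $|A_j|$ is bounded below, and there are finitely many curves (compare [5]). Orient them so that their total winding number is $\chi_E$.

Suppose that we replace some arcs lying in a compact convex set $R$ by other paths in $R$, and obtain a system of closed curves of length $P(E)-\Delta$. Its winding number $n$ is integer valued, equals $\chi_E$ outside $R$, and has $|n|_{BV}\le P(E)-\Delta$. For $F=\{n\ge1\}$ the coarea formula gives $\int_Fp\,dx\le P(F)\le P(E)-\Delta$. Hence

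$$\Delta\le\int_R|p|\,dx. \tag{7}$$

Replacing one arc $I$ by its chord, we get

$$\tfrac12h(I)\beta(I)\le\ell(I)-d(I)\le\int_{R_I}|p|\,dx\le\ell(I)\,\|p\|_{L^2(R_I)}. \tag{8}$$

So $d(I)\ge\ell(I)/2$ for all sufficiently short arcs, and by compactness each $\Gamma_j$ is $L$-chord-arc for some $L$. For any such $L$, (8) and Lemma 2.3 give $S(\Gamma_j)\le CL\Lambda(E)$. By Lemma 2.2 the curves are of class $W^{2,1}$.

It remains to show that they are disjoint. Let two of them pass through $x$ with oriented unit tangents $t_1,t_2$. Take on each the arc of length $2\rho$ centered at $x$, and replace these arcs by the segments from the initial point of each to the final point of the other. By (7),

$$4\rho-2\rho|t_1+t_2|+o(\rho)\le\int_{\bar B(x,\rho)}|p|\,dx=o(\rho).$$

Hence $t_1=t_2$. If $k$ curves pass through $x$, their total winding number therefore jumps by $k$ across the common tangent. Since it equals $\chi_E$, we have $k=1$. $\square$

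For the ordinary total curvature no geometric constant is needed.

**Theorem 3.4.** *Let $f\in L^2(\mathbb R^2)$, and let $E$ be a level set of positive area of a cartoon of $f$. Then $\partial E$ is of class $W^{2,1}$ and $\int_{\partial E}|\kappa|\,ds\le\lambda$.*

*Proof.* The regularity follows from Lemma 3.2 and Theorem 3.3. Let $p$ satisfy (6) with $|p|_{BV}\le\lambda$. We write $p_\pm$ for its positive and negative parts, and use the superscripts $i$ and $o$ for inner and outer traces on $\partial E$.

Locally $E=\{y<\phi(x)\}$ and $\kappa=-(\phi'/\sqrt{1+\phi'^2})'$. Replace $\phi$ by $\phi+t\psi$ with a test function $\psi\ge0$. Since $E$ minimizes $P(F)-\int_Fp$, the one-sided derivatives at $t=0$ give $p^o\le\kappa\le p^i$ almost everywhere. Thus $|\kappa|\le p_+^i+p_-^o$.

For $t>0$ and $w=\chi_E+tp_+\chi_{\mathbb R^2\setminus E}$, condition (6) yields

$$P(E)\le\int pw\,dx\le|w|_{BV}=\int_{\partial E}|1-tp_+^o|\,ds+t\,|Dp_+|(\mathbb R^2\setminus\bar E).$$

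Letting $t\to0$ gives $\int p_+^o\,ds\le|Dp_+|(\mathbb R^2\setminus\bar E)$. Adding the jump across $\partial E$, we get $\int p_+^i\,ds\le|p_+|_{BV}$. In the same way $w=(1-tp_-)\chi_E$ gives $\int p_-^o\,ds\le|p_-|_{BV}$. Finally, $|p_+|_{BV}+|p_-|_{BV}=|p|_{BV}$. $\square$

## 4 Construction of the dual variable

We now prove the converse of Theorem 3.3, starting with a graph. Set $\delta:=2^{-17}$. Let $\phi\in C^1(\mathbb R)$ with $|\phi'|\le\delta$, and let $I_0$ be a compact interval. We identify a closed interval $I\subset I_0$ with the arc of the graph above it. Then

$$|I|\le\ell(I)\le2|I|,\qquad\beta(I)\le\delta,\qquad h(I)\le|I|.$$

Let $S_0$ be the supremum of $\sum\beta$ over sparse families of such arcs, and assume $S_0<\infty$. Let $\mathcal D$ be the set of dyadic intervals of length at most $6|I_0|$ which meet $I_0$. By $3K$ we mean the interval with the same center as $K$ and three times its length.

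The first lemma decides where the variation of the dual variable is spent. Its proof combines linear programming duality with randomized rounding [14].

**Lemma 4.1.** *There are numbers $a_K\ge0$, $K\in\mathcal D$, with $\sum a_K\le96S_0$ and*

$$\sum_{|K|\ge h(I)}a_K\frac{|I\cap K|}{|K|}\ge\beta(I)\qquad\text{for all }I\subset I_0\text{ with }h(I)>0. \tag{9}$$

*Proof.* Each constraint involves finitely many $K$, and the nonnegative sequences with sum at most $96S_0$ form a compact set for pointwise convergence. Hence it suffices to satisfy (9) for a finite set of intervals $I$. By linear programming duality, we have to show that $\sum y_I\beta(I)\le96S_0$ whenever $y_I\ge0$ and

$$\sum_{I:\,h(I)\le|K|}y_I|I\cap K|\le|K|\qquad\forall K\in\mathcal D. \tag{10}$$

Let $\mathcal N(I)$ be the set of intervals $I'$ in our finite set which meet $I$ and have $h(I')\le\ell(I)$. For these, $\min(\ell(I'),\ell(I))\le2|I'\cap3I|$. Cover $3I$ by two dyadic intervals with length in $[3|I|,6|I|)$. Then (10) gives

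$$\sum_{I'\in\mathcal N(I)}y_{I'}\min(\ell(I'),\ell(I))\le24\,\ell(I).$$

In particular $y_I\le24$.

Choose each $I$ independently with probability $y_I/48$. Let $X_I$ be the sum of $\min(\ell(I'),\ell(I))$ over the chosen $I'\in\mathcal N(I)\setminus\{I\}$. It has mean at most $\ell(I)/2$ and is independent of the choice of $I$. Keep a chosen $I$ if $X_I<\ell(I)$. By Markov's inequality, $I$ is kept with probability at least $y_I/96$.

The kept intervals form a sparse family. Indeed, let $I$ be kept, and consider the other kept $I'$ which meet $I$ and are not longer. They belong to $\mathcal N(I)$, so their total length is at most $X_I<\ell(I)$. If one of them had $\ell(I')>h(I)$, then $I\in\mathcal N(I')$ and $X_{I'}\ge\ell(I')$, which is impossible. Taking expectations gives $\sum y_I\beta(I)/96\le S_0$. $\square$

With these numbers we define, for $t\ge0$ and $s\in\mathbb R$,

$$Q(x,t):=\frac1\delta\sum_K\frac{a_K}{|K|}\chi_{3K}(x)\min(t,|K|),\qquad\bar Q:=\min(Q,1),\qquad\Psi(s):=\max_{|\zeta|\le1/4}(\zeta s-\zeta^2).$$

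For almost every $x$ the function $Q(x,\cdot)$ is finite, continuous and nondecreasing. The function $\Psi$ is even, convex and $\frac14$-Lipschitz, and $\Psi(s)\ge\min(s^2/4,|s|/8)$. Let $\sigma:=\phi'/\sqrt{1+\phi'^2}$ be the second component of $\tau$.

**Lemma 4.2.** *Every $C^1$ function $w$ with support in the interior of $I_0$ satisfies*

$$\Big|\int\sigma w'\,dx\Big|\le\int\Psi(w')\,dx+\int\bar Q(x,|w(x)|)\,dx. \tag{11}$$

*Proof.* Set $e(I):=h(I)\beta(I)$. We first show that

$$e(I)\le\delta\int_I\bar Q(x,h(I))\,dx. \tag{12}$$

Let $h=h(I)>0$, and let $b(x)$ be the sum of $a_K/|K|$ over all $K\ni x$ with $|K|\ge h$. Then $\int_Ib\,dx\ge\beta(I)$ by (9), and $Q(x',h)\ge hb(x)/\delta$ whenever $|x'-x|\le h$. If $hb\le\delta$ on $I$, this gives (12). Otherwise $\bar Q(\cdot,h)=1$ on a subinterval of $I$ of length $h$, and (12) follows from $\beta(I)\le\delta$.

It is enough to prove (11) on one component $(x_-,x_+)$ of $\{w\ne0\}$, and we may assume that $w>0$ there. Put $\varepsilon:=2^{-9}$. Call an interval *low* if $h(I)\le\varepsilon\min_Iw$, and *tight* if equality holds. For a tight $I$ and $x\in I$ we have

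$$\varepsilon\min\Big(w(x),\frac{w(x)^2}{|I|}\Big)\le\frac8\varepsilon\,e(I)+16\varepsilon\int_I\Psi(w')\,dx. \tag{13}$$

Indeed, if $w(x)\le2\min_Iw=2h(I)/\varepsilon$, the first term on the right suffices. Otherwise the mean of $|w'|$ over $I$ is at least $w(x)/(2|I|)$, and the second term suffices by Jensen's inequality.

Start at any $x_0\in(x_-,x_+)$, and let $x_{i+1}$ be the first point to the right of $x_i$ for which $[x_i,x_{i+1}]$ is tight. It exists in $(x_i,x_+]$ by continuity. Stop if $x_+$ is reached, and proceed in the same way to the left. Since $h(I)\le|I|$, the points cannot accumulate where $w>0$. So the tight intervals $T_i=[x_i,x_{i+1}]$ cover $(x_-,x_+)$.

Let $\sigma_I$ be the second component of $\tau_I$. Summation by parts gives

$$\Big|\int_{x_-}^{x_+}\sigma w'\,dx\Big|\le\sum_i\int_{T_i}|\sigma-\sigma_{T_i}||w'|\,dx+\sum_i|\sigma_{T_{i-1}}-\sigma_{T_i}|\,w(x_i), \tag{14}$$

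where the last sum runs over the interior points $x_i$. By (2), $\int_I|\sigma-\sigma_I|^2dx\le e(I)$. Taking $\zeta=\pm2(\sigma-\sigma_{T_i})$ in the definition of $\Psi$, we bound the first sum in (14) by $\frac12\int\Psi(w')\,dx+2\sum e(T_i)$.

For the second sum, let $\rho>0$ be the largest number not exceeding $\min(|T_{i-1}|,|T_i|)$ for which $J=[x_i-\rho,x_i+\rho]$ is low. The mean of $\sigma$ over a subinterval $I'$ of an interval $I$ differs from $\sigma_I$ by at most $h(I)/|I'|$. Apply this to the two halves of $J$, as subintervals of $T_{i-1}$, $J$ and $T_i$. We obtain

$$|\sigma_{T_{i-1}}-\sigma_{T_i}|\le\min\big(2\delta,\ 4\varepsilon w(x_i)/\rho\big).$$

By the choice of $\rho$, one of $J,T_{i-1},T_i$ is tight and has length at most $2\rho$ on the $x$-axis. Call it $J_i$. Then (13) yields

$$|\sigma_{T_{i-1}}-\sigma_{T_i}|\,w(x_i)\le2^{15}e(J_i)+\frac14\int_{J_i}\Psi(w')\,dx.$$

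Since $J_i\subset T_{i-1}\cup T_i$, almost every point lies in at most two of the $J_i$. All $T_i$ and $J_i$ are low, so (12) holds for them with $w(x)$ in place of $h(I)$ in the integrand. Hence (14) is at most

$$\int_{x_-}^{x_+}\Psi(w')\,dx+\delta(2+2^{16})\int_{x_-}^{x_+}\bar Q(x,w(x))\,dx,$$

which proves (11). $\square$

Next we pass from graphs to arbitrary competitors. Let $E_0:=\{y<\phi(x)\}$, let $Z$ be the open vertical strip over $I_0$, and define

$$q:=\frac1\delta\sum_K\frac{a_K}{|K|}\,\chi_{\{x\in3K,\ |y-\phi(x)|<|K|\}}.$$

Estimating the variation of each term separately, we see that

$$|(2\chi_{E_0}-1)q|_{BV}\le CS_0. \tag{15}$$

**Lemma 4.3.** *If $F$ has locally finite perimeter and $F\triangle E_0$ is compactly contained in $Z$, then*

$$P(E_0;Z)\le P(F;Z)+\int_{F\triangle E_0}q\,dx\,dy.$$

*Proof.* We use the slicing estimate behind Steiner symmetrization. The function $m(x):=\int(\chi_F-\chi_{E_0})(x,y)\,dy$ has bounded variation and compact support in the interior of $I_0$. Write $Dm=m'dx+D^sm$. For almost every $x$ the slice $\chi_F(x,\cdot)$ has an odd number $n(x)$ of jumps. The projections of $D_x\chi_F$ and $|D_y\chi_F|$ to the $x$-axis are $\phi'dx+Dm$ and $n\,dx$ (see [2, Sec. 3.11]). Therefore

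$$P(F;Z)\ge\int_{I_0}\sqrt{n^2+(\phi'+m')^2}\,dx+|D^sm|(I_0).$$

For $|\zeta|\le1/4$ and $\xi=\sigma+\zeta$, Taylor's formula gives $\sqrt{1-\xi^2}\ge\sqrt{1-\sigma^2}-\phi'\zeta-\zeta^2$. Also $\sqrt{1-\xi^2}\ge1/2$. Take the scalar product of $(\phi'+m',n)$ with the unit vector $(\xi,\sqrt{1-\xi^2})$ and maximize over $\zeta$. This gives

$$\sqrt{n^2+(\phi'+m')^2}\ge\sqrt{1+\phi'^2}+\sigma m'+\Psi(m')+\chi_{\{n\ge3\}}.$$

Consequently

$$P(F;Z)-P(E_0;Z)\ge\int\sigma\,dDm+\int\Psi(m')\,dx+\tfrac14|D^sm|(I_0)+|\{n\ge3\}|.$$

Apply (11) to the mollifications $w$ of $m$. Since $\Psi$ is convex and $\frac14$-Lipschitz, $\int\Psi(w')\,dx$ is at most the sum of the second and third terms on the right. As $\sigma$ is continuous and $\bar Q$ is bounded, we can pass to the limit in the other terms of (11). We find

$$P(E_0;Z)-P(F;Z)\le\int\bar Q(x,|m|)\,dx-|\{n\ge3\}|\le\int_{\{n=1\}}Q(x,|m|)\,dx.$$

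Where $n(x)=1$, the slice of $F\triangle E_0$ is the interval between $\phi(x)$ and $\phi(x)+m(x)$. The integral of $q$ over this interval is $Q(x,|m(x)|)$. $\square$

Call a bounded open set $E$ *$r$-flat* if for every $x\in\partial E$, after a rigid motion taking $x$ to $0$, it coincides in $B(0,r)$ with the subgraph of a function $\phi\in C^1(\mathbb R)$ with $|\phi'|\le\delta$. A set bounded by finitely many disjoint $C^1$ Jordan curves is $r$-flat for some $r>0$. We can now state the main result.

**Theorem 4.4.** *A set $E\subset\mathbb R^2$ with $0<|E|<\infty$ is a cartoon shape if and only if it is bounded by finitely many disjoint rectifiable Jordan curves and $S(\partial E)<\infty$. If $E$ is $r$-flat, then*

$$c^{-1}S(\partial E)\le\Lambda(E)\le c\,S(\partial E), \tag{16}$$

*where $c$ depends only on an upper bound for $P(E)/r$.*

*Proof.* Necessity is Theorem 3.3. An $r$-flat set has at most $P(E)/r$ boundary curves, each of them $CP(E)/r$-chord-arc, so that theorem also gives the first inequality in (16). By Lemma 2.2 it remains to prove the second inequality for an $r$-flat set with $S(\partial E)<\infty$.

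Choose at most $CP(E)/r$ discs $B_i$ of radius $r/3$ centered on $\partial E$, and nonnegative $\eta_i\in C_c^1(B_i)$, such that $|\nabla\eta_i|\le C/r$, $\sum\eta_i\le1$, and $\sum\eta_i=1$ on $\partial E$. In the coordinates belonging to the center of $B_i$, construct $q_i$ as above with $I_0=[-r/2,r/2]$. Here $S_0\le S(\partial E)$.

Let $F$ have finite area and perimeter, and set $u_i:=(1-\eta_i)\chi_E+\eta_i\chi_F$. For $0<t<1$ the set $\{u_i>t\}$ differs from $E$ only in $B_i$. Lemma 4.3 and the coarea formula therefore give $P(E)\le|u_i|_{BV}+\int_{E\triangle F}\eta_iq_i\,dx$. By the product rule,

$$\int\eta_i\,d|D\chi_E|\le\int\eta_i\,d|D\chi_F|+\int_{E\triangle F}(\eta_iq_i+|\nabla\eta_i|)\,dx.$$

Define $g:=(2\chi_E-1)\sum_i(\eta_iq_i+Cr^{-1}\chi_{B_i})$. Summing over $i$, we obtain

$$P(E)-\int_Eg\,dx\le P(F)-\int_Fg\,dx. \tag{17}$$

By the embedding of $BV$ into $L^2$ we have $|\eta_iv|_{BV}\le|v|_{BV}+\|\nabla\eta_i\|_{L^2}\|v\|_{L^2}\le C|v|_{BV}$. Together with (15) and the lower bound for $S$ in Lemma 2.2, this shows that

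$$|g|_{BV}\le C\,\frac{P(E)}r\,S(\partial E).$$

The function $g$ need not satisfy (6). We correct this by an ROF-decomposition. Let $w$ minimize $|w|_{BV}+\frac12\|w-g\|_{L^2}^2$, and set $p:=g-w$. Then $p$ is a subgradient at $w$, so $\|p\|_*\le1$. Comparison with $g$ gives $|w|_{BV}\le|g|_{BV}$, hence $|p|_{BV}\le2|g|_{BV}$. Insert $F=\{w\ge t\}$ in (17), use (5), and let $t\to0$:

$$P(E)-\int_Eg\,dx\le-\int_{\{w>0\}}w\,dx\le-\int_Ew\,dx.$$

Thus $P(E)\le\int_Ep\,dx$. The reverse inequality follows from $\|p\|_*\le1$. So $p$ satisfies (6), and $\Lambda(E)\le2|g|_{BV}$. $\square$

## 5 Curvature conditions

In this section $E$ is bounded by finitely many disjoint Jordan curves of class $W^{2,1}$. We use two consequences of (2). First, $\beta(I)\le\int_I|\kappa|\,ds$. Second, suppose that $\kappa\ge0$ on $I$ and $\int_I\kappa\,ds\le\pi$. Comparing the tangents on the two outer thirds of $I$ then gives

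$$\beta(I)\ge\frac15\int_{I'}\kappa\,ds,\qquad I'\text{ the middle third of }I. \tag{18}$$

**Corollary 5.1.** *If $\int_{\partial E}|\kappa|\log(e+|\kappa|)\,ds<\infty$, then $E$ is a cartoon shape.*

*Proof.* The uncentered Hardy-Littlewood maximal function $\mathcal M\kappa$ is integrable under this assumption. In a sparse family, the arcs on which the mean of $|\kappa|$ exceeds $t$ lie in $\{\mathcal M\kappa>t\}$. Applying (3) to them and integrating over $t$ gives $\sum\beta(I)\le2\int\mathcal M\kappa\,ds$. $\square$

For isolated singularities of the curvature, the gap between scales in Definition 2.1 gains an iterated logarithm. Let $\omega(t):=\log t/\log\log t$ for $t\ge e^e$, and $\omega(t):=e$ for smaller $t$.

**Theorem 5.2.** *Let $E$ be convex with boundary of class $W^{2,1}$. Suppose that finitely many points cut $\partial E$ into open arcs on which $\kappa$ is monotone. Then $E$ is a cartoon shape if and only if*

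$$\int_{\partial E}\kappa\,\omega(\kappa)\,ds<\infty.$$

*Proof.* We first show that the members of a sparse family which contain no cut point contribute at most $C$ to $\sum\beta$. Consider an open arc $(0,s_0)$ on which $\kappa$ is, say, nonincreasing. Up to a constant, the tangent angle is

$$\theta(s)=\int_0^\infty\min(s,u_t)\,dt,\qquad u_t:=|\{s\in(0,s_0)\mid\kappa(s)>t\}|.$$

The number $\beta(I)$ is at most the root mean square oscillation of $\theta$ on $I$. Since $\int u_t\,dt=\int_0^{s_0}\kappa\,ds$, by Minkowski's inequality it suffices to bound the sum of these oscillations for the function $\min(s,u)$ by $Cu$. Only arcs meeting $[0,u]$ matter. Those with $\ell\le u$ contribute at most $\sum\ell\le4u$, by (3). For $j\ge1$, again by (3), at most $8$ of them have $2^{j-1}u<\ell\le2^ju$, and each contributes at most $u\sqrt{u/\ell}$. This gives the bound.

Now let $s=0$ be a cut point, and set $b(r):=\int_{-r}^r\kappa\,ds$. Fix a small $r_0$ with $b(3r_0)\le1/2$. By (3) the number of members longer than $r_0$ is bounded. We may assume $b(r)>0$ for $r>0$, since otherwise $\kappa$ vanishes near $0$ and this point plays no role. Define

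$$D:=\int_0^{r_0}\frac{b(r)}{\log(5/b(r))}\,\frac{dr}r.$$

Put $r_{k+1}:=r_kb(r_k)/5$. By (18) the arcs $[-3r_k,3r_k]$ have $\beta\ge b(r_k)/5$, and any finite number of them form a sparse family. The part of $D$ over $[r_{k+1},r_k]$ is at most $b(r_k)$. Hence $D\le5S(\partial E)$.

Conversely, let $r_0\ge\ell_1\ge\ell_2\ge\dots$ be the lengths of the members of a sparse family which contain $0$ and are not longer than $r_0$. Their values of $\beta$ are at most $b_k:=b(\ell_k)$, so $\ell_{k+1}\le b_k\ell_k$. If $b_{k+1}\ge b_k/2$, the part of $D$ over $[\ell_{k+1},\ell_k]$ is at least

$$b_{k+1}\frac{\log(1/b_k)}{\log(10/b_k)}\ge\frac{b_{k+1}}5.$$

Otherwise $b_{k+1}\le b_k-b_{k+1}$. Thus $\sum b_k\le1+5D$. We conclude that $S(\partial E)<\infty$ if and only if $D<\infty$ at each cut point.

It remains to rewrite this condition. Consider

$$D':=\int_0^{r_0}\frac{b(r)}{\log\log(1/r)}\,\frac{dr}r,\qquad D'':=\int_{-r_0}^{r_0}\kappa(s)\,\omega(1/|s|)\,ds.$$

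By Fubini's theorem, $D'$ is finite if and only if $D''$ is. If $D<\infty$, then $D'<\infty$, as one sees by treating the set where $b(r)\le(\log r)^{-2}$ separately. If $D''<\infty$, then $b(r)\le D''/\omega(1/r)$. So $\log(5/b(r))\ge\frac12\log\log(1/r)$ for small $r$, and $D<\infty$.

Finally, monotonicity and integrability give $\kappa(s)\le1/|s|$ near $0$, so $\omega(\kappa)\le\omega(1/|s|)$. In the other direction, $\omega(1/|s|)\le2\omega(\kappa)$ where $\kappa\ge|s|^{-1/2}$, and the remaining points contribute a finite amount to $D''$. Hence $D''<\infty$ if and only if $\kappa\,\omega(\kappa)$ is integrable near $0$. Theorem 4.4 completes the proof. $\square$

For instance, let the curvature of such a set be bounded except near one point, where

$$\kappa(s)=\frac1{|s|\,\log^2(1/|s|)\,(\log\log(1/|s|))^\alpha}.$$

This is integrable for every real $\alpha$, and it lies in $L\log L$ only for $\alpha>1$. The set is a cartoon shape exactly for $\alpha>0$.

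Without monotonicity, the logarithm in Corollary 5.1 cannot be weakened.

**Theorem 5.3.** *Let $\omega_0$ be positive and nondecreasing, with $\omega_0(t)=o(\log t)$ as $t\to\infty$. There is a convex set with boundary of class $W^{2,1}$ and $\int\kappa\,\omega_0(\kappa)\,ds<\infty$ which is not a cartoon shape. Moreover, there are two convex sets of class $W^{2,1}$ with equimeasurable curvatures, of which exactly one is a cartoon shape.*

*Proof.* A function $k\ge0$ on $[0,1]$ with integral $\pi$, repeated twice, is the curvature of a centrally symmetric convex curve. We construct such a function.

The numbers $c_j:=\sum_{n\ge j}4^{j-n}\omega_0(\pi4^n)$ are $o(j)$. So we can choose $\alpha_j\ge0$, $j\ge1$, with

$$\sum\alpha_j=\pi,\qquad\sum c_j\alpha_j<\infty,\qquad\sum j\alpha_j=\infty.$$

Set $t_n:=\sum_{j\ge n}\alpha_j>0$ and $U_0:=[0,1]$. To obtain $U_{n+1}$, divide each component of $U_n$ into $3N_n$ equal parts and keep the closed middle quarter of each. Denote by $\ell_n$ the length of the components of $U_n$. We take $N_0=1$, and for $n\ge1$ we choose $N_n$ so large that $\ell_{n+1}\le4^n\ell_n^2t_n/15$. Let

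$$k:=\sum_{j\ge1}\alpha_j4^j\chi_{U_j}.$$

Since $|U_n|=4^{-n}$, we have $\int k\,ds=\pi$ and $\int k\,\omega_0(k)\,ds\le\sum c_j\alpha_j<\infty$.

By (18), each component of $U_n$, $n\ge1$, has $\beta\ge4^n\ell_nt_n/15$, and hence $h\ge\ell_{n+1}$. The later components inside it have total length at most $\ell_n/3$. So the components of $U_1,\dots,U_n$ form a sparse family. It follows that $S\ge\sum t_n/15=\sum j\alpha_j/15=\infty$.

For the last statement take $\omega_0=\omega$. By Theorem 5.2, the decreasing rearrangement of $k$ gives a cartoon shape. $\square$

We end this section with the cost of a rounded corner. Let $E_{N,\rho}$ be the regular $N$-gon with inradius $1$, with each corner replaced by a circular arc of radius $\rho$ tangent to both sides. All these sets have total curvature $2\pi$.

**Theorem 5.4.** *There are absolute constants $N_0$ and $C$ such that for $N\ge N_0$ and $0<\rho\le1/2$,*

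$$C^{-1}\Big(1+\frac{\log(1/\rho)}{\log N}\Big)\le\Lambda(E_{N,\rho})\le C\Big(1+\frac{\log(1/\rho)}{\log N}\Big).$$

*Proof.* The corner arcs have length $a=2\pi\rho/N$, and the straight pieces have length at least $\pi/N$. So the tangent turns by at most $2\ell+2\pi/N$ along an arc of length $\ell$. For $N\ge N_0$ the sets are therefore $r$-flat with an absolute $r$, and by (16) it suffices to estimate $S$.

Consider a sparse family. Its members with $\ell\ge1/N$ have $\beta\le9\ell$, and contribute at most $C$ by (3). The members with $\ell\le a$ which meet a corner arc have $\beta\le\ell/\rho$, and contribute at most $6aN/\rho=12\pi$. Any other member with $\beta>0$ meets exactly one corner arc and contains one of its endpoints. It has $\beta\le2\pi/N\le N^{-1/2}$. By sparseness, each of the $2N$ endpoints lies in at most $1+2\log(1/\rho)/\log N$ such members. This proves the upper bound.

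For the lower bound take, centered at each corner arc, the arcs of length $N^{-k}$ for all $k\ge1$ with $N^{-k}\ge3a$. By (18) they have $\beta\ge1/N$, so they form a sparse family. Hence $S\ge\log(1/\rho)/\log N-1$. We also have $S\ge\pi/6$ by Lemma 2.2. $\square$

## 6 Conclusion

We have characterized the level sets of Meyer's cartoons on the plane by the finiteness of the sparse curvature of their boundary. The same condition decides whether a binary image is reproduced exactly for large $\lambda$. It also gives the parameter a geometric meaning: $\lambda$ bounds the total curvature of the boundary of every level set, independently of the image.

Two questions remain open here. The constant in (16) depends on $P(E)/r$, and an estimate with absolute constants would also have to account for narrow necks and nearly touching curves. Furthermore, we have treated one level set at a time. To describe all functions that occur as cartoons, one would have to decide when a nested family of cartoon shapes has a common dual variable of bounded variation.
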